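# Edge Deletion Is a Nearly Optimal Method of Approximate Inference on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graphical model is too connected for exact inference, one can delete some edges, compensate for them, and solve the remaining model exactly. Choi and Darwiche showed that belief propagation is the extreme case of this method, and that recovering edges exchanges time for accuracy. We ask whether another algorithm can offer a much better exchange. Under the Exponential Time Hypothesis, we show that for worst-case potentials none can, whatever the graph.

Let $\mathrm{tw}_\epsilon$ be the least treewidth reachable by deleting an $\epsilon$ fraction of the total edge strength. For models with $q$ states per variable, edge deletion estimates the log partition function to within that fraction in time about $q^{\mathrm{tw}_\epsilon}$. We prove that, for every $\gamma>0$ and every sufficiently large weighted graph on $n$ vertices, any algorithm with error $c(\gamma)\epsilon^2$ needs an exponent of at least $\mathrm{tw}_\epsilon/n^\gamma$. For graphs of bounded degree, an exponent of $\mathrm{tw}_\epsilon^{1-\gamma}$ is needed at an error independent of $n$.

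*Key words:* graphical models, approximate inference, edge deletion, belief propagation, partition function, treewidth, hardness of approximation

## 1 Introduction

The cost of exact inference in a graphical model is governed by treewidth. A model with $q$ states per variable and treewidth $k$ can be solved in time about $q^k$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be improved by more than a factor $O(\log k)$ on any graph (Marx, 2010; Cohen-Addad et al., 2021). Treewidth does not govern approximate inference, since large grids have large treewidth and yet are easy to approximate.

Choi and Darwiche (2006, 2008, n.d.) proposed to approximate a model by deleting edges until its treewidth is affordable, with new parameters standing in for the deleted edges. Their method, ED-BP, coincides with belief propagation when a tree remains and is exact when nothing is deleted. They showed experimentally that a good choice of edges improves accuracy at little cost. This leaves a basic question open. Could a different algorithm, designed for the same graph, reach similar accuracy far more cheaply?

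We show in this paper that it could not. Let $\mathrm{tw}_\epsilon$ be the least treewidth reachable by deleting an $\epsilon$ fraction of the edge strength. Let $\kappa_\epsilon$ be the best exponent of $q$ achieved by any algorithm whose error in $\log Z$ is an $\epsilon$ fraction of the edge strength. For every sufficiently large weighted graph we prove, under ETH, that
$$\kappa_\epsilon-2\;\le\;\mathrm{tw}_\epsilon\;\le\;n^\gamma\,\kappa_{c(\gamma)\epsilon^2}.$$
Thus the treewidth left after deletion plays the role for approximate inference that treewidth plays for exact inference.

The main obstacle is that hard instances are embedded in a graph along paths of at least logarithmic length. An approximation algorithm may ignore a constant fraction of the edges, which breaks almost all such paths. We show that a polynomially small fraction of surviving paths suffices. We then show that this fraction can be guaranteed whenever edge deletion fails.

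### 1.1 Overview

Section 2 defines the two parameters and bounds the error of ED-BP. Section 3 reduces lower bounds to a routing problem. Section 4 treats arbitrary graphs, and Section 5 removes the dependence on $n$ for graphs of bounded degree. We discuss related work in Section 6 and conclude in Section 7. All proofs are in the Appendix.

## 2 Deleting Edges from a Weighted Graph

A *weighted graph* $(G,w)$ is a simple graph $G=(V,E)$ with rational edge weights $w_e\ge0$ that sum to one.

**Definition 1 (Model)** *A model on $(G,w)$ with $q$ states and strength $\beta>0$ consists of rational functions $\theta_v:[q]\to\mathbb R$ and $\theta_e:[q]^2\to[0,\beta w_e]$. Its partition function is*
$$Z=\sum_{x\in[q]^V}\exp\Big(\sum_v\theta_v(x_v)+\sum_{uv\in E}\theta_{uv}(x_u,x_v)\Big).$$
*An $\epsilon$-approximation is a number within $\epsilon\beta$ of $\log Z$.*

Every pairwise Markov random field with rational log-potentials has this form after shifting them by constants. Up to a known factor, $Z$ is also the probability of evidence in a Bayesian network with one observed child per edge.

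**Definition 2 (Width and Exponent)** *The deletion width $\mathrm{tw}_\epsilon(G,w)$ is the least treewidth of $G-F$ over edge sets $F$ with $w(F)\le\epsilon$. The inference exponent $\kappa_\epsilon(G,w)$ is the infimum of the $a\ge1$ for which some algorithm finds an $\epsilon$-approximation for every model on $(G,w)$ in time $O(q^ab^{O(1)})$. Here $b$ bounds the bit length of the input numbers.*

The algorithm and its constants may depend arbitrarily on $G$, $w$ and $\epsilon$. Our lower bounds therefore allow unlimited preprocessing of the graph.

To delete $e=uv$, ED-BP attaches $\theta_e$ to $v$ and to a clone $\hat u$ of $u$. It adds positive parameters $\varphi_e$ on $u$ and $\hat\varphi_e$ on $\hat u$. If $Z'$ is the new partition function, an iteration sets $\varphi_e\propto\partial Z'/\partial\hat\varphi_e$ and $\hat\varphi_e\propto\partial Z'/\partial\varphi_e$. The estimate of $Z$ is $\hat Z=Z'/\prod_ez_e$, where $z_e=\sum_x\varphi_e(x)\hat\varphi_e(x)$. The following bound is elementary.

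**Proposition 1** *After one or more iterations of* ED-BP *with deleted edges $F$, we have $|\log\hat Z-\log Z|\le2\beta w(F)$. Moreover, $\kappa_\epsilon\le\mathrm{tw}_\epsilon+2$.*

### 2.1 An Example

Consider three graphs on $n$ vertices with uniform weights, for a small fixed $\epsilon$ and large $n$.

| Graph | Treewidth | $\mathrm{tw}_\epsilon$ |
|---|---|---|
| Square grid | $\sqrt n$ | $O(1/\epsilon)$ |
| Cubic expander with each edge subdivided $\log n$ times | $\Theta(n/\log n)$ | $1$ |
| Cubic expander | $\Theta(n)$ | $\Theta(n)$ |

The last two graphs are almost equally hard for exact inference. For approximate inference the second is easy. Our results show that the third needs an exponent of $n^{1-\gamma}$ at constant error, for every choice of expander.

## 3 Edge Deletion and Fault Tolerance

We use ETH in the following form (Impagliazzo et al., 2001): for some $s_*>0$, satisfiability of 3CNF formulas with $N$ variables and clauses cannot be decided in time $O(2^{s_*N})$. Our reductions spread a proof of satisfiability over the vertices of $G$.

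**Definition 3 (Checker)** *A checker on $G$ with load $\ell:V\to[0,\infty)$ assigns the following to each formula of sufficiently large size $N$:*

- *for each vertex $v$, a string of at most $\ell(v)N$ free bits;*
- *for each edge $uv$, a test on the two strings, whose table is computable in time polynomial in $N$ and $2^{(\ell(u)+\ell(v))N}$, with an absolute exponent.*

*If the formula is satisfiable, some strings must pass all tests. The checker tolerates $F\subseteq E$ if, for unsatisfiable formulas, no strings pass all tests outside $F$.*

We use two operations on checkers. To *superpose* checkers, concatenate their strings and run all their tests. Loads add, and the result tolerates any set that one of them tolerates. To *silence* a vertex, remove its string and make the tests at its edges trivial. The result tolerates $F$ if the original tolerated $F$ together with those edges.

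**Lemma 1** *Assume ETH. There is $c_0>0$ such that, if a checker with all loads at most $\lambda$ tolerates every $F$ with $w(F)\le4\delta$, then $\kappa_\delta(G,w)\ge c_0/\lambda$.*

All our checkers come from the next lemma. For a measure $\nu$ on walks, $\nu[v]$ denotes the mass of the walks that visit $v$, and $\nu(a\to b)$ the mass of those from $a$ to $b$.

**Lemma 2 (Routing)** *Let $r\ge1$ be an integer, let $c_r=2^{-r-3}$, and let the integer $L$ be large enough in terms of $r$. Let $\pi$ be a distribution on a set $S$ of at most $L^r$ vertices. Let $\nu$ be a finitely supported, reversal-invariant measure on walks in $G[S]$ that have at least one edge. Suppose that $1\le J\le L^r$ and that, for all $a$ and $b$,*
$$\textstyle\sum_{b'}\nu(a\to b')\le\pi(a),\qquad\nu(a\to b)\le J\pi(a)\pi(b).$$
*Then there is a checker with load $JL^{16}(\nu[v]+L^{-r})$ on $S$ and zero elsewhere. It tolerates every $F$ for which the walks avoiding $F$ have mass at least $L^{-c_r}$.*

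The checker is fixed before $F$ is chosen, and almost all of the walks may be destroyed.

## 4 Edge Deletion in Arbitrary Graphs

**Theorem 1** *Assume ETH. For every $\gamma\in(0,1]$ there are $c>0$ and $n_0$ such that every weighted graph on $n\ge n_0$ vertices satisfies, for all $\epsilon\in(0,1]$,*
$$\kappa_\delta(G,w)\ge\frac{\mathrm{tw}_\epsilon(G,w)}{n^\gamma},\qquad\text{where}\quad\delta=c\max\Big\{\epsilon^2,\frac{\epsilon}{\log n}\Big\}.$$

Together with Proposition 1, this determines the growth rate of the exponent on any family of graphs.

**Corollary 1** *Assume ETH. For every sequence of weighted graphs with sizes $n\to\infty$,*
$$\lim_{\epsilon\to0}\limsup_n\frac{\log\kappa_\epsilon}{\log n}=\lim_{\epsilon\to0}\limsup_n\frac{\log(\mathrm{tw}_\epsilon+2)}{\log n}.$$

The theorem follows from an unconditional statement, in which we allow the weights to sum to less than one.

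**Proposition 2** *For every $\gamma\in(0,1]$ there are $c>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, that each component of $G$ has at most $n$ vertices, and that $\tau=\mathrm{tw}_\epsilon(G,w)\ge n^\gamma$. Then $G$ has a checker with loads at most $n^\gamma/\tau$ that tolerates every $F$ with $w(F)\le c\max\{\epsilon^2,\epsilon/\log n\}$.*

The proof tries to lower the treewidth by cutting off small, weakly attached sets. Where this process gets stuck, a random walk spreads out quickly. Such a walk avoids any light set of edges with probability at least a small inverse power of $n$, which is what Lemma 2 needs.

## 5 Edge Deletion in Graphs of Bounded Degree

Theorem 1 says nothing when the deletion width is $n^{o(1)}$. For bounded degree we can cover that range too.

**Theorem 2** *Assume ETH. For all $\Delta$ and all $\epsilon,\gamma\in(0,1]$ there are $\delta>0$ and $\tau_0$ such that every weighted graph of maximum degree at most $\Delta$ with $\mathrm{tw}_\epsilon\ge\tau_0$ satisfies*
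$$\kappa_\delta(G,w)\ge\mathrm{tw}_\epsilon(G,w)^{1-\gamma}.$$

The new difficulty is that the cost of deletion may be spread over an unbounded number of scales, each of them cheap to cut. We then have to superpose checkers from many places and scales. The central case is a graph of large girth.

**Lemma 3** *There are constants $d\ge200$, $c_1>0$ and $g_0$ with the following property. Let $H$ have $n$ vertices, maximum degree at most $d$, at least $dn/8$ edges, and girth at least $g\ge g_0$. Then $H$ has a checker of total load at most $n2^{-c_1g}$ that tolerates every set of at most $c_1n$ edges.*

An entropy argument finds walks suitable for Lemma 2 in every dense subgraph of $H$. A fixed-point argument gives one distribution on such walks that serves all faults. A counting argument then shows that $o(n)$ locations suffice. The lemma extends to graphs whose small sets expand.

**Proposition 3** *For all $\Delta\ge3$ and $\phi\in(0,1]$ there are $c\in(0,1)$ and $K_0$ with the following property. Let $K\ge K_0$, and let $G$ be a nonempty graph of maximum degree at most $\Delta$. Suppose that at least $\phi|S|$ edges leave every set $S$ of at most $K$ vertices. Then $G$ has a checker with loads at most $K^{-c}$ that tolerates every set of at most $c|V|$ edges.*

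## 6 Related Work

*Lower bounds for exact inference.* Grohe et al. (2001) showed that bounded treewidth is the only graph restriction that makes exact constraint solving tractable. Marx (2010) determined the exponent up to a logarithmic factor, and Cohen-Addad et al. (2021) gave the version for one fixed graph. Chandrasekaran et al. (2008) carried such results over to graphical models. Our theorems are counterparts of Marx's theorem for constant error. The term $\epsilon/\log n$ in Theorem 1 uses multicommodity flows, as his proof does. The term $\epsilon^2$ and Theorem 2 require the fault-tolerant constructions.

*Approximation by deletion.* Deleting a small part of a graph to reduce treewidth goes back at least to Baker (1994). Jung and Shah (2007) gave additive bounds on $\log Z$ of the kind in Proposition 1. Bansal et al. (2017) and Gupta et al. (2019) study how to find the edges to delete. Dvořák (2016) and Romero et al. (2021) obtain approximation schemes on classes where such deletions always exist, and the latter ask whether their condition is necessary. That question concerns whether an exponent is bounded over a class. Here we fix one graph with its weights and estimate the exponent itself.

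*Techniques.* Routing a constraint system onto a chosen graph is a standard device in probabilistically checkable proofs (see Dinur and Meir, 2011). Bafna et al. (2024) showed that fault-tolerant routing preserves a constant gap, and built such routing on specially constructed high-dimensional expanders. We use their principle on graphs that we do not get to choose. Our hard instances come from Guruswami et al. (2024).

Lemma 2 uses dependent random choice (Fox and Sudakov, 2011). Proposition 2 uses a spectral profile estimate (Goel et al., 2006), a recursion in the style of Arora et al. (2015), and region growing (Leighton and Rao, 1999). The counting step in Lemma 3 resembles that of Katz and Trevisan (2000). The passage to large girth in Proposition 3 is a finite analogue of an idea of Gaboriau and Lyons (2009).

## 7 Conclusion

Under ETH, the best choice of edges to delete gives a nearly optimal exchange of time for accuracy on every graph. The same reductions apply to the score of the most probable assignment. They cover randomized algorithms under the randomized form of ETH.

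The bounds concern worst-case potentials and a growing number of states. They say nothing about binary models or individual marginals. We have not shown that $\epsilon^2$ can be replaced by a constant multiple of $\epsilon$, or that Theorem 2 holds without a degree bound.

# APPENDIX

## A Proofs for Section 2

**Proof of Proposition 1** Fix a deleted edge $e=uv$. Put $s=\beta w_e$ and $\psi=\exp\theta_e$, so that $\psi$ has values in $[1,e^s]$. The estimate is unchanged by rescaling either parameter.

The derivative $\partial Z'/\partial\hat\varphi_e(x)$ equals $\sum_y\psi(x,y)c(y)$ for some positive $c$. We may therefore assume that $\varphi_e$ has values in $[1,e^s]$ and that $\hat\varphi_e$ sums to one. Then $z_e\in[1,e^s]$. Summing out the clone replaces $\psi(x_u,x_v)$ by
$$z_e^{-1}\varphi_e(x_u)\sum_x\hat\varphi_e(x)\psi(x,x_v)\in[e^{-s},e^{2s}].$$
This changes each term of $Z$ by a factor in $[e^{-2s},e^{2s}]$, which proves the first claim.

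For the second, replace each deleted $\theta_e$ by the constant $\beta w_e/2$. The error is at most $\epsilon\beta/2$, which leaves room for rounding in the jointree algorithm. □

## B Proofs for Section 3

**Proof of Lemma 1** Given a formula, take $q=2^{\lceil\lambda N\rceil}$ and read states as strings, ignoring surplus bits. Let $\beta=\lceil|V|\log q/\delta\rceil$ and $\theta_v=0$. Let $\theta_e=\beta w_e$ when the test at $e$ passes, and $0$ otherwise.

If the formula is satisfiable, then $\log Z\ge\beta$. Otherwise every assignment fails tests of weight more than $4\delta$, so $\log Z\le\beta(1-3\delta)$. A $\delta$-approximation separates these cases. An algorithm with exponent $a\ge1$ thus decides satisfiability in time $2^{(a+O(1))\lambda N}N^{O(1)}$. ETH forces $a\lambda\ge c_0$. □

We need the following result. It is Theorem 1.8 (formally 4.2) of Guruswami et al. (2024), followed by the standard conversion to binary constraints and the degree reduction of Dinur (2007).

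**Fact** *There are constants $\alpha>0$ and $\Delta_0$ such that, for each $K$, a formula of sufficiently large size $N$ can be mapped to a system of $M$ binary constraints over an alphabet $\Sigma$, with*
$$K\le M\le K^{1+o(1)},\qquad M\lceil\log_2|\Sigma|\rceil\le K^{o(1)}N.$$
*The map takes time $\mathrm{poly}(|\Sigma|,N)$, and each variable occurs in at most $\Delta_0$ constraints. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, every assignment violates at least $\alpha M$ constraints.*

**Proof of Lemma 2** For kernels on the support of $\pi$, write $(f*f')(a,b)=\sum_z\pi(z)f(a,z)f'(z,b)$. The *mass* of a kernel is its mean under $\pi\times\pi$. Put
$$p_0(a,b)=\frac{\nu(a\to b)}{\pi(a)\pi(b)},\qquad p_{j+1}=p_j*p_j,\qquad J_j=J/L^j.$$
Let $\nu_0=\nu$. Let $\nu_{j+1}$ give mass $\nu_j(\omega)\nu_j(\omega')/\pi(z)$ to the concatenation of walks $\omega,\omega'$ that meet at $z$. Then $\nu_j$ has endpoint density $p_j$, its endpoint marginals are at most $\pi$, and $\nu_j[v]\le2^j\nu[v]$.

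*The construction.* Apply the Fact with $K=L^{5r}$, so that $M\lceil\log_2|\Sigma|\rceil\le LN$. Do the following for each $j\le r$ with $J_j\ge1/L$.

- Give each variable and each constraint $T_j=\lceil J_jL^5\rceil$ independent *terminals* drawn from $\pi$.
- Let $b$ be a terminal of a constraint and $a$ a terminal of one of its variables. If $p_{j+1}(a,b)>J_{j+1}$, draw $L^2$ independent *routes* for that constraint from $\nu_{j+1}$ conditioned on the endpoints $a,b$.

A vertex stores one value for each variable of the constraints routed through it. An edge of $G[S]$ tests that its ends agree on shared variables, and that each end satisfies the constraints routed through it. A satisfying assignment passes all tests.

For one constraint, the expected number of routes through $v$ is at most
$$\sum_j2T_j^2L^2\,\nu_{j+1}[v]/J_{j+1}\le JL^{14}\nu[v].\tag{B.1}$$

*A dense surviving piece.* Fix $F$ as in the statement. Let $q_0$ be the endpoint density of the part of $\nu$ that avoids $F$. Let $q_{j+1}$ be $q_j*q_j$ with all entries above $J_{j+1}$ set to zero. Each $q_j$ is symmetric, at most $J_j$, and at most the density of the part of $\nu_j$ that avoids $F$.

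Let $m_j$ be the mass of $q_j$. By Cauchy–Schwarz, $q_j*q_j$ has mass at least $m_j^2$. If $j\le r+1$ and $m_{i+1}\ge m_i^2/2$ for all $i<j$, then $m_j\ge(m_0/2)^{2^j}\ge L^{-1/3}$. But $m_{r+1}\le J_{r+1}\le1/L$. So there is a first $j\le r$ with $m_{j+1}<m_j^2/2$, and it satisfies $J_j\ge m_j\ge L^{-1/3}$.

Call $a$ and $b$ *linked* if $(q_j*q_j)(a,b)$ exceeds $J_{j+1}$ and is at least $p_{j+1}(a,b)/L$. Linked terminals receive routes, each of which avoids $F$ with probability at least $1/L$. The mass of $q_j*q_j$ on linked pairs is at least $m_j^2/2-1/L\ge1/L$. Hence, for some $z$, the measure $\sigma(a)=q_j(z,a)\pi(a)$ gives the linked pairs $(\sigma\times\sigma)$-mass at least $1/L$. Note that $\sigma\le J_j\pi$ and that $\sigma$ has total mass at most one.

Let $U_b$ be the set of vertices linked to $b$. Call a pair $a,a'$ *poor* if $\sigma(U_a\cap U_{a'})<L^{-4}$. Let $P_b$ be the $(\sigma\times\sigma)$-mass of the poor pairs inside $U_b$. Then
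$$\sum_b\sigma(b)\sigma(U_b)^2\ge L^{-2},\qquad\sum_b\sigma(b)P_b\le L^{-4}.$$
So some $U=U_b$ has $\sigma(U)^2-LP_b\ge L^{-4}$. Thus $\sigma(U)\ge L^{-2}$, and poor pairs make up at most a $1/L$ fraction of the mass of $U\times U$.

*Serving the constraints.* Mark each level-$j$ terminal $a$ of a variable independently with probability $1_U(a)\sigma(a)/(J_j\pi(a))$. The *home* of the variable is its first marked terminal. It exists except with probability $e^{-L^3}$, and it is then distributed as $\sigma$ conditioned on $U$.

A constraint is *served* if it has $F$-avoiding routes from the homes of both its variables to a common terminal. Its two homes form a poor pair with probability at most $1/L$. Otherwise each of its level-$j$ terminals is linked to both homes with probability at least $L^{-4}/J_j$. It is therefore served with probability at least $1-1/L-5e^{-L}\ge1-2/L$.

The randomness splits into at most $3M$ independent blocks, one per variable and one per constraint. The block of a constraint contains routes for all possible values of the terminals. Changing one block changes the number of served constraints, or of constraints routed through $v$, by at most $\Delta_0$. By McDiarmid's inequality, either count deviates from its mean by $ML^{-r}$ with probability $\exp(-\Omega(L^{3r}))$.

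There are at most $2^{L^{2r}}$ edge sets in $G[S]$ and at most $L^r$ vertices. So one choice of terminals and routes has both of the following properties:

- each $v$ meets at most $M(JL^{14}\nu[v]+L^{-r})$ constraints, by (B.1);
- for each admissible $F$, some choice of homes serves at least $(1-3/L)M$ constraints.

Only finitely many constraint graphs can occur, so we fix such a choice for each in advance.

The first property gives the stated load. Now suppose that some strings pass all tests outside $F$. Give each variable the value stored at its home, or an arbitrary value if there is none. All vertices on the two routes of a served constraint store both of its variables. They agree on the values, and those values satisfy the constraint. Since $3/L<\alpha$, the formula is satisfiable. □

## C Proofs for Section 4

Degrees are weighted, and the *volume* of a set is the sum of its degrees. We use Cheeger's inequality in its standard local form. If $f\ge0$, and every level set $\{f>\lambda\}$ with $\lambda\ge0$ has boundary weight at least $\phi$ times its volume, then
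$$\sum_{uv\in E}w_{uv}(f(u)-f(v))^2\ge\frac{\phi^2}{2}\sum_v\deg(v)f(v)^2.\tag{C.1}$$

**Proof of Proposition 2** Discard the edges of weight zero. Put
$$D=\lceil30/\gamma\rceil,\qquad L=\lceil n^{1/D}\rceil,\qquad r=2D,\qquad k=\lfloor\tau/L\rfloor.$$
For large $n$ we have $L^2\le k\le n$, $4Dk<\tau$ and $L^{20}/k\le n^\gamma/\tau$.

We split the graph in rounds, starting with its components as *parts*. In a round, each part loses at most $k$ vertices, its *hubs*. The rest is divided into new parts by deleting edges. If no part contains an edge after $4D$ rounds, the undeleted edges form a graph of treewidth at most $4Dk<\tau$. Indeed, we can take as bags the hubs of a part and of its ancestors, adding one vertex at the leaves. Such a process must therefore delete weight more than $\epsilon$.

*Case 1: $\epsilon\ge1/\log n$.* First delete every edge lighter than $n^{-3}$ times the weight of its component. This costs at most $1/n\le\epsilon/2$.

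In a round, let $m_X$ be the volume of the graph induced by the part $X$. Its hubs are the vertices of degree more than $m_X/k$ in that graph. Let $Y_X$ be the rest. From here on, volumes and boundaries are taken in the current induced graphs on the sets $Y_X$. Let $\mu$ be their current total volume, and put
$$\zeta=\frac{\epsilon}{24D},\qquad\phi=\frac{\zeta}{\sqrt\mu}.$$
While some $Y_X$ has a nonempty subset $S$ with $\mathrm{vol}(S)\le m_X/L$ and boundary weight at most $\phi\,\mathrm{vol}(S)$, cut $S$ off as a new part and update $Y_X$, $\mu$ and $\phi$. Isolated vertices always qualify.

Each cut lowers $\mu$ by at least $\mathrm{vol}(S)$. A round therefore costs at most $\int_0^2\zeta x^{-1/2}dx\le3\zeta$. If every round emptied all the $Y_X$, volumes would fall by a factor $L$ per round. No part would contain an edge after $3D+1$ rounds, and the total cost would be at most $\epsilon$. So some round gets stuck. Fix its final $\mu$ and $\phi$.

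Let $Y=Y_X$ be nonempty at that point. It has no isolated vertices, and $\mathrm{vol}(Y)>m_X/L$. Let $P$ be the random walk on $Y$ that pauses with probability $1/2$ and otherwise follows an edge in proportion to its weight. Its stationary law satisfies $n^{-3}/2\le\pi(v)\le L/k$. Every nonempty $S$ with $\pi(S)\le1/L$ has boundary weight more than $\phi\,\mathrm{vol}(S)$. This includes single vertices, so $\zeta/2\le\phi<1$.

Work in $L^2(\pi)$, with $\mathcal E(f)=\langle f,(I-P)f\rangle$. Fix $a$, and let $f_j=P^j(a,\cdot)/\pi$ and $h=\max(f_j-L,0)$. The support of $h$ has measure at most $1/L$, and $h^2\ge f_j^2-2Lf_j$. By (C.1),
$$\mathcal E(f_j)\ge\mathcal E(h)\ge\tfrac{\phi^2}{4}\big(\|f_j\|^2-2L\big).$$
The spectrum of $P$ lies in $[0,1]$, so $\|f_{j+1}\|^2\le\|f_j\|^2-\mathcal E(f_j)$. Since $\|f_0\|^2\le2n^3$, we get $\|f_s\|^2\le3L$ for $s=\lceil16\phi^{-2}\log n\rceil$. Put $t=2s$. By Cauchy–Schwarz, $P^t(a,b)\le3L\pi(b)$ for all $a,b$. Also $t+1\le L$ for large $n$.

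Let $\nu$ be the law of the stationary $t$-step walk, with pauses erased and motionless walks discarded. It satisfies the hypotheses of Lemma 2 with $J=3L$, and $\nu[v]\le L^2/k$. The resulting checker has loads at most $L^{20}/k$.

Let $\eta=c_r\log L/(4t)$, and suppose that the edges of $F$ in $Y$ weigh at most $\eta\,\mathrm{vol}(Y)$. Let $Q$ be $P$ with the transitions along $F$ set to zero. It is self-adjoint, and positive semidefinite because of the pauses. Jensen's inequality for its spectral measure gives
$$\langle1,Q^t1\rangle\ge\langle1,Q1\rangle^t\ge(1-\eta)^t\ge L^{-c_r/2}.$$
The walks of $\nu$ that avoid $F$ thus have mass at least $L^{-c_r/2}-2^{-t}\ge L^{-c_r}$, so $F$ is tolerated.

Superpose the checkers of the disjoint sets $Y$. Any $F$ with $w(F)\le\eta\mu$ meets the above condition in one of them. Finally,
$$\eta\mu\ge\frac{c_r\phi^2\mu}{136D}=\frac{c_r\zeta^2}{136D}\ge c\epsilon^2.$$

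*Case 2: $\epsilon<1/\log n$.* For a part $X$, let $c_X$ be the least weight of edges whose deletion, together with at most $k$ hubs, leaves components of size at most $|X|/L$. Split each part in this way. After $D$ rounds no part contains an edge. So some round has $\sum_Xc_X>\epsilon/D$. Fix a part of that round with $c_X>0$, so that $|X|>k$.

We use region growing. Suppose that vertices and edges have costs and lengths, with $\sum\text{cost}\times\text{length}=\Lambda>0$. Then for any $R>0$ one can remove elements of total cost $O(\Lambda\log n/R)$ so that two vertices in the same remaining component are joined by a path of length at most $R$.

For completeness, subdivide the edges so that all costs and lengths sit on $n'\le n^2$ nodes. Remove the nodes longer than $u=R/(20\log_2n')$. Give each node the mass $\text{cost}\times\text{length}+\Lambda/n'$. Around any node there is a $j$ with $1\le j\le\log_2n'+2$ for which the ball of radius $(2j+2)u$ has at most twice the mass of the ball of radius $2ju$. A random radius in $[2ju,(2j+1)u]$ cuts through nodes whose expected cost is at most $1/u$ times the larger mass. Remove those nodes, set the enclosed ball aside, and repeat. The total cost is at most $5\Lambda/u$.

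A *scheme* consists of a set $U\subseteq X$ with $|U|>|X|/L$ and one path in $G[X]$ for each pair of distinct vertices of $U$. It defines a distribution on paths by choosing a uniform ordered pair. We claim that some mixture $\nu$ of schemes satisfies
$$\nu[v]\le A/k,\qquad\nu[e]\le Aw_e/c_X,$$
where $A$ is a large absolute multiple of $\log n$.

If not, the separating hyperplane theorem gives nonnegative lengths for which every scheme has mean path length more than $A\Lambda$. Here vertices cost $1/k$ and edges cost $w_e/c_X$. Region growing with $R=A\Lambda$ removes cost less than one. By the definition of $c_X$, a component with more than $|X|/L$ vertices remains. It yields a scheme with all lengths at most $R$, a contradiction.

Let $\pi$ be the average of the uniform law on $X$ and the endpoint marginal of $\nu$. Lemma 2 applies to $\nu/2$ with $J=4L^2$ and gives loads at most $L^{20}/k$. If $F$ weighs at most $c_X/(2A)$ inside $X$, the walks avoiding it have mass at least $1/4$. Superposing over the parts of this round tolerates weight $\epsilon/(2AD)$. □

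**Proof of Theorem 1** If $\mathrm{tw}_\epsilon<n^\gamma$, the claim holds because $\kappa_\delta\ge1$. Otherwise apply Proposition 2 with $\gamma/2$, and then Lemma 1. □

**Proof of Corollary 1** Proposition 1 gives one inequality. Theorem 1 gives the other up to an additive $\gamma$, for every $\gamma>0$. □

## D Proofs for Section 5

**Proof of Lemma 3** Choose a small absolute constant $\eta>0$, and then $d\ge200$ with $d^\eta\ge32$. Put
$$r=\lceil500/\eta\rceil,\qquad\xi=\eta c_r/1000,\qquad k=\lceil8/\xi\rceil,\qquad s_0=\lfloor g/50\rfloor.$$
We take $g_0$ large in terms of these constants. A *scale* is an integer $s\in[s_0,n]$. Let $\mathcal F$ be the family of edge sets of size at most $n/k$.

*Step 1: random loops.* Given $F_1,\dots,F_k\in\mathcal F$, delete their union. At least $dn/9$ edges remain. While at least $dn/16$ edges remain, do the following, making all choices by a fixed rule.

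Take a subgraph of minimum degree at least $d/16$ and a breadth-first tree in it, with layers $S_0,S_1,\dots$. Choose $T$ to maximize $|S_T|(d/32)^{-T}$. Then
$$|S_{T+1}|\le(d/32)|S_T|,\qquad|S_{T-s}|\le d^{-(1-\eta)s}|S_T|\quad(s\le T).\tag{D.1}$$
Each vertex of $S_T$ has at least $d/16-1$ edges other than its parent edge. These edges lead into a set of at most $(d/32+2)|S_T|$ vertices. By pairing edges with a common target, we obtain $|S_T|$ paths $x_0,m,y_0$ with distinct ends in $S_T$. Each vertex is an end of at most $d$ of them.

Let $x_u$ and $y_u$ be the ancestors of $x_0$ and $y_0$ at height $u$, equal to the root for $u\ge T$. These sequences and $m$ form a *loop*. Record the $|S_T|$ loops, remove $S_T$ from the graph, and continue.

Removing $S_T$ destroys at most $d|S_T|$ edges, so we record at least $n/21$ loops. A uniform loop therefore has $\Pr[x_0=v]\le21d/n$ for every $v$. Its *segment* at scale $s$ is the walk $x_s,\dots,x_0,m,y_0,\dots,y_s$. This walk is nonbacktracking for $s\le T$. In particular $2T+2\ge g$.

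For a distribution $\rho$ on $\mathcal F$, draw $F_1,\dots,F_k$ independently from $\rho$ and then a uniform loop. Call the law of this loop $\mu_\rho$. It depends continuously on $\rho$.

*Step 2: most loops have a type.* Fix $\mu=\mu_\rho$. For random variables $A,B$, let $I(A\mid B)=-\log_d\mu(A\mid B)$, evaluated at their realized values. This quantity is nonnegative and obeys the chain rule exactly.

A *type* consists of a scale $s$, four variables $X,Y,W,Z$ among $x_0,\dots,x_s,y_0,\dots,y_s$ (repetitions allowed), and integers $0\le i,j\le3s$. There are $O(s^6)$ types at scale $s$. A loop *has* the type if
$$\begin{aligned}&I(X\mid Z)-I(X\mid Y,Z)\le i,\\&\max\{I(X\mid W),I(Y\mid W)\}\le j,\\&I(W\mid Z)\ge i+j+\eta s.\end{aligned}\tag{D.2}$$
We claim that a loop has some type with probability at least $3/4$.

Each of the following statements fails with probability at most $d^{-\eta s}$.

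(a) $I(A\mid B,C)\le I(A\mid B)+\eta s$. This is Markov's inequality for $\mu(A\mid B)/\mu(A\mid B,C)$.

(b) Suppose that $B$ determines a set of at most $d^l$ values. If $A$ lies in that set, then $I(A\mid B)\le l+\eta s$.

At every scale $s$, apply (a) to all tuples of at most four of the variables $x_u,y_u$ with $u\le s$. Apply (b) to all pairs of these variables and all balls of radius at most $2s+2$. Also let $\Theta$ record the sets $F_1,\dots,F_k$ and the tree that contains the loop. Apply (b) to $x_s$ and $y_s$ given $\Theta$, with the set $S_{T-s}$, and apply (a) with $C=\Theta$. The total failure probability is at most $\sum_{s\ge s_0}s^{O(1)}d^{-\eta s}<1/4$. Assume that nothing fails.

We have $I(x_0\mid\Theta)\ge\log_d|S_T|-1$. With (D.1), (b) and (a), this gives
$$I(x_0\mid x_s)\ge(1-4\eta)s\qquad(s_0\le s\le T),\tag{D.3}$$
and likewise for $y$.

Put $h(u)=I(y_u\mid x_u)$. Let $s$ be the least scale with $h(s)\le s/10$. Since $x_T=y_T$, (b) shows that $s$ exists and $s\le T$. For $s_0\le u\le10s_0$, the girth implies that $x_u$ and $y_u$ determine $x_0$. Then $h(u)\ge I(x_0\mid x_u)>u/10$. Hence $s>10s_0$.

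Write $\lesssim$ and $\approx$ for relations that hold up to an absolute multiple of $\eta s$. By (a), $I(A\mid C)\lesssim I(A\mid B)+I(B\mid C)$. Together with (b) and (D.3), this gives
$$I(x_u\mid x_t)\approx I(y_u\mid y_t)\approx t-u\qquad(0\le u\le t\le s).$$

Suppose that the loop has no type at scale $s$. For any four variables, choose the least $i,j\ge0$ satisfying the first two lines of (D.2). They are at most $3s$ by (b). The third line must fail, so by (a),
$$I(W\mid Z)\lesssim I(X\mid Z)-I(X\mid Y,Z)+\max\{I(X\mid W),I(Y\mid W)\}.\tag{D.4}$$
We use this inequality in three ways.

First take $X=Y=Z$. This gives $I(W\mid X)\lesssim I(X\mid W)$. By symmetry, $I(W)\approx I(X)$ and $I(W\mid X)\approx I(X\mid W)$ for any two of our variables.

Next let $s/10\le u<t\le s$, with $l=t-u\le s/100$. Taking $(X,Y,W,Z)=(x_u,y_u,x_0,x_t)$ gives $t\lesssim l-I(x_u\mid y_u,x_t)+u$. Thus
$$I(x_u\mid y_u,x_t)\approx0,\qquad\text{and likewise}\qquad I(y_u\mid x_u,y_t)\approx0.\tag{D.5}$$
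Put $b=I(x_u,y_u\mid x_t,y_t)$. By (D.5) and (a), $b\approx I(x_u\mid x_t,y_t)\approx I(y_u\mid x_t,y_t)$.

Finally take $(X,Y,W,Z)=(x_u,y_t,y_u,x_t)$. By the minimality of $s$ we have $h(u)>u/10\ge l$, so the maximum in (D.4) is $\approx h(u)$. By (D.5), the left side is
$$I(y_u\mid x_t)\approx I(x_u,y_u,x_t)-I(x_t)\approx h(u)+I(x_t\mid x_u,y_u).$$
Therefore $I(x_t\mid x_u,y_u)\lesssim l-b$. The same holds for $y_t$, so $I(x_t,y_t\mid x_u,y_u)\lesssim2l-2b$. By the chain rule, the left side of this last inequality is $\approx b+h(t)-h(u)$. We conclude that
$$3b\lesssim2l+h(u)-h(t).$$

Sum this over at most 100 consecutive intervals from $u_0=\lceil s/10\rceil$ to $s$. Since $h(u_0)\lesssim0.2s$ by (b), we get $3\sum b\lesssim2s$. On the other hand,
$$\sum b\gtrsim I(x_{u_0},y_{u_0}\mid x_s,y_s)\ge I(x_{u_0}\mid x_s)-h(s)\gtrsim0.8s.$$
So $2.4s\lesssim2s$, which is false for small $\eta$. This proves the claim.

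*Step 3: one law for all faults.* Call a segment at scale $s$ *fragile* if it avoids a fresh $F\sim\rho$ with probability less than $d^{-\xi s/2}$. A loop avoids all of $F_1,\dots,F_k$. A given fragile segment therefore has $\mu_\rho$-probability at most $d^{-4s}\cdot21d/n$. There are at most $n(d+1)^{2s+2}$ segments at scale $s$. So with probability at least $3/4$ the loop has no fragile segment.

With probability at least $1/2$, then, the loop has a type and no fragile segment. Since $\sum_{s\ge s_0}O(s^6)s^{-8}<1/2$, some type accounts for probability at least $s^{-8}$. Averaging over a fresh $F\sim\rho$, we find $F$ in the support of $\rho$ and a type for which
$$\mu_\rho(\text{the loop has the type, and its segment at scale }s\text{ avoids }F)\ge d^{-\xi s}.\tag{D.6}$$

Let $\mathcal K_F$ be the set of $\rho$ for which (D.6) holds for some type. The inequalities (D.2) are not strict, and their terms are continuous in $\rho$ at loops of positive probability. The left side of (D.6) is therefore upper semicontinuous, and $\mathcal K_F$ is closed.

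The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) concerns closed sets indexed by the vertices of a simplex. It states that they have a common point if every point lies in a set indexed by its support. We have just verified this condition. Fix a common point $\rho$, and let $\mu=\mu_\rho$. Every $F\in\mathcal F$ now satisfies (D.6) for some type.

*Step 4: few locations suffice.* Fix a type. Let $\mathcal T$ be the event (D.2), which depends only on the values of $X,Y,W,Z$. Put $p=d^{-\xi s}$. Let $\mathcal F'$ consist of the $F$ that satisfy (D.6) for this type, and assume that it is nonempty. By the third line of (D.2),
$$p\le\mu(\mathcal T)\le nd^{-i-\eta s}.\tag{D.7}$$

Consider the walk that follows the segment from $X$ to $m$ and then to $W$, omitting pauses. It has between $2$ and $2s+2$ edges. Let $\lambda_{xw}$ be its law given $X=x$ and $W=w$. Define $\lambda'_{wy}$ in the same way from $W$ to $Y$. Call $(x,w)$, or $(w,y)$, *open* if its walk avoids $F$ with probability at least $p/4$. Put
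$$\sigma_F(z,w)=\mu(\mathcal T,\ W=w,\ \text{both pairs open}\mid Z=z),\qquad\sigma_F(z)=\sum_w\sigma_F(z,w).$$
For each of the two pairs, the probability that it is closed while the segment avoids $F$ is at most $p/4$. So for $F\in\mathcal F'$ we have $\mathbb E\,\sigma_F(Z)\ge p/2$, and hence
$$\mu\big(\sigma_F(Z)\ge p/4\big)\ge p/4.\tag{D.8}$$

We now give a short approximate description of $\sigma_F$. Select each vertex $w$ independently with probability $f=d^{-i-j-3\eta s/4}$. Let $\hat\sigma(z)$ be the sum of $\sigma_F(z,w)/f$ over the selected $w$. By (D.2), each term is at most $d^{-\eta s/4}$, and so is the variance of the sum. Bernstein's inequality gives
$$\Pr\big[|\hat\sigma(z)-\sigma_F(z)|>p/16\big]\le2\exp(-p^2d^{\eta s/4}/1024)\le f.$$
Choose an outcome in which the selected vertices and the inaccurate $z$ together number at most $2fn$. Correcting the set $\{\hat\sigma\ge3p/16\}$ at inaccurate vertices gives a set $R_F$ with
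$$\{\sigma_F\ge p/4\}\subseteq R_F\subseteq\{\sigma_F\ge p/8\}.$$

For each $w$, at most $d^j$ values of $X$ and at most $d^j$ values of $Y$ are compatible with (D.2). So $R_F$ is determined by the selected set, the corrected set, and $2d^j$ bits per selected vertex. The logarithm of the number of distinct sets $R_F$ is therefore
$$O\big(fn\log(1/f)+fnd^j\big)=O(s\log d)\,nd^{-i-3\eta s/4}.$$
By (D.8), a sample of $Z$ lies in any given $R_F$ with probability at least $p/4$. A union bound now gives a set of at most $nd^{-i-\eta s/2}$ *locations* that meets every $R_F$. This number is large by (D.7), so rounding is harmless. Each $F\in\mathcal F'$ thus has a location $z$ with $\sigma_F(z)\ge p/8$.

*Step 5: the checker.* For a location $z$, restrict $\mu(\cdot\mid Z=z)$ to $\mathcal T$, without renormalizing. Given $X,W,Y$, concatenate independent walks from $\lambda_{XW}$ and $\lambda'_{WY}$. Let $\nu$ be the average of the resulting measure and its reversal. Let $\pi$ be the average of the laws of $X$ and $Y$ given $Z=z$.

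By the first line of (D.2), $\nu(a\to b)\le2d^i\pi(a)\pi(b)$. The walks have at most $4s+5$ vertices and stay within distance $4s+4$ of $z$. Lemma 2 therefore applies with $J=2d^i$ and $L=\lfloor d^{\eta s/100}\rfloor$. Its checker has total load at most
$$2d^iL^{16}(4s+6)\le d^{i+\eta s/4}.$$
If $\sigma_F(z)\ge p/8$, the walks avoiding $F$ have mass at least $p^3/128\ge L^{-c_r}$, so $F$ is tolerated.

Superpose these checkers over all types and their locations. The result tolerates every $F\in\mathcal F$. Its total load is at most $n\sum_{s\ge s_0}O(s^6)d^{-\eta s/4}\le n2^{-c_1g}$, for a constant $c_1\le1/k$. □

**Proof of Proposition 3** Let $n=|V|$. Let $P$ be the symmetric walk that takes each incident edge with probability $1/(2\Delta)$ and otherwise pauses. By (C.1), its restriction to any set of at most $K$ vertices has norm at most $1-\lambda$, where $\lambda=\phi^2/(4\Delta^3)$. Hence $P^t(v,v)\le(1-\lambda)^t$ whenever $\Delta^{t+1}\le K$.

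Choose $l$ with $(1-\lambda)^l\le1/d$, and put $g=\lfloor(\log_\Delta K-1)/l\rfloor$. Since $P^l$ is positive semidefinite, all its entries are at most $1/d$. Join each pair $u\ne v$ independently with probability $\frac d2P^l(u,v)$. Expected degrees lie between $(d-1)/2$ and $d/2$. For $j<g$, the expected number of $j$-cycles is at most $(d/2)^j\,\mathrm{tr}P^{lj}\le n2^{-j}$.

Remove one edge from each such cycle, and all edges at vertices of degree more than $d$. By the Chernoff bound, the expected number of remaining edges is at least
$$\tfrac14(d-1)n(1-2e^{-d/6})-n\ge dn/8.$$
Fix an outcome $H$ with at least this many edges, and take its checker from Lemma 3. For each edge of $H$, fix a path in $G$ of length at most $l$ between its ends.

Let each vertex of $G$ store a copy of the string of every vertex within distance $l$. An edge of $G$ tests that its ends agree on common copies. It also runs, on the copies at each end, the tests of the $H$-edges at that end. If the path of an $H$-edge passes all its tests, then the strings that its two ends hold for themselves pass the $H$-test.

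Put $B=d\Delta^{l+1}$. Each edge of $G$ lies on at most $B$ of the paths. The new checker therefore tolerates any $c_1n/B$ edges, and its total load is at most $Bn2^{-c_1g}$. Silence the vertices of load more than $2^{-c_1g/2}$. For large $K$ they meet at most $c_1n/(2B)$ edges. The result tolerates any $c_1n/(2B)$ edges, and $2^{-c_1g/2}\le K^{-c}$ for a suitable $c$. □

**Proof of Theorem 2** We may assume $\Delta\ge3$. Let $\tau=\mathrm{tw}_\epsilon(G,w)$.

We first make the weights comparable within components. Put $B=16\Delta/\epsilon$ and $m=\lceil8/\epsilon\rceil$. Delete the edges of weight zero, and each edge adjacent to one at least $B$ times heavier. This costs at most $2\Delta/B=\epsilon/8$. The levels $\lfloor\log_Bw_e\rfloor$ of adjacent edges now differ by at most one. Delete the lightest class of levels modulo $m$, at cost at most $\epsilon/8$. Within each remaining component, weights differ by a factor of at most $R=B^m$.

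Let $c$ be given by Proposition 3 for $\phi=\epsilon/(16R)$, and put $K=\lceil\tau^{1/c}\rceil$. In each component, repeatedly cut off a nonempty set $S$ of at most $K$ vertices that has fewer than $\phi|S|$ edges to what remains. A component with an edge has at most twice as many vertices as edges. The total cost is therefore at most $2\phi R=\epsilon/8$. Each nonempty remainder $Y$ satisfies the hypothesis of Proposition 3.

Suppose that the edges inside the remainders weigh at least $\epsilon/8$. Superpose their checkers, which have loads at most $1/\tau$. Any $F$ contains at most an $8w(F)/\epsilon$ fraction of the weight of some $Y$. It then contains at most $8w(F)R\Delta|Y|/\epsilon$ edges of $Y$. So every $F$ with $w(F)\le c\epsilon/(8R\Delta)$ is tolerated.

Otherwise, delete those edges as well. We have now deleted weight at most $\epsilon/2$. The remaining graph has components of size at most $K$, and its deletion width at $\epsilon/2$ is at least $\tau$. Apply Proposition 2 to it, with $n=K$ and with $c\gamma/4$ in place of $\gamma$. This gives a checker with loads at most $\tau^{\gamma/2-1}$. It tolerates a positive weight that depends only on $\Delta$, $\epsilon$ and $\gamma$.

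In both cases Lemma 1 gives $\kappa_\delta\ge c_0\tau^{1-\gamma/2}$ for some $\delta=\delta(\Delta,\epsilon,\gamma)>0$. For large $\tau$ this is at least $\tau^{1-\gamma}$. □

## References

Arora, S., Barak, B., Steurer, D., 2015. Subexponential algorithms for unique games and related problems. Journal of the ACM 62 (5).

Bafna, M., Minzer, D., Vyas, N., 2024. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762.

Baker, B. S., 1994. Approximation algorithms for NP-complete problems on planar graphs. Journal of the ACM 41 (1).

Bansal, N., Reichman, D., Umboh, S. W., 2017. LP-based robust algorithms for noisy minor-free and bounded treewidth graphs. In: SODA.

Chandrasekaran, V., Srebro, N., Harsha, P., 2008. Complexity of inference in graphical models. In: UAI.

Choi, A., Darwiche, A., 2006. An edge deletion semantics for belief propagation and its practical impact on approximation quality. In: AAAI.

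Choi, A., Darwiche, A., 2008. Approximating the partition function by deleting and then correcting for model edges. In: UAI.

Choi, A., Darwiche, A., n.d. An edge deletion semantics for belief propagation. Manuscript based on the two preceding papers.

Cohen-Addad, V., Colin de Verdière, É., Marx, D., de Mesmay, A., 2021. Almost tight lower bounds for hard cutting problems in embedded graphs. Journal of the ACM 68 (4).

Dinur, I., 2007. The PCP theorem by gap amplification. Journal of the ACM 54 (3).

Dinur, I., Meir, O., 2011. Derandomized parallel repetition via structured PCPs. Computational Complexity 20 (2).

Dvořák, Z., 2016. Sublinear separators, fragility and subexponential expansion. European Journal of Combinatorics 52.

Fox, J., Sudakov, B., 2011. Dependent random choice. Random Structures and Algorithms 38.

Gaboriau, D., Lyons, R., 2009. A measurable-group-theoretic solution to von Neumann's problem. Inventiones Mathematicae 177.

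Goel, S., Montenegro, R., Tetali, P., 2006. Mixing time bounds via the spectral profile. Electronic Journal of Probability 11.

Grohe, M., Schwentick, T., Segoufin, L., 2001. When is the evaluation of conjunctive queries tractable? In: STOC.

Gupta, A., Lee, E., Li, J., Manurangsi, P., Włodarczyk, M., 2019. Losing treewidth by separating subsets. In: SODA.

Guruswami, V., Lin, B., Ren, X., Sun, Y., Wu, K., 2024. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. arXiv:2404.08870.

Impagliazzo, R., Paturi, R., Zane, F., 2001. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63 (4).

Jung, K., Shah, D., 2007. Local algorithms for approximate inference in minor-excluded graphs. In: NIPS.

Katz, J., Trevisan, L., 2000. On the efficiency of local decoding procedures for error-correcting codes. In: STOC.

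Knaster, B., Kuratowski, C., Mazurkiewicz, S., 1929. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. Fundamenta Mathematicae 14.

Leighton, T., Rao, S., 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. Journal of the ACM 46 (6).

Marx, D., 2010. Can you beat treewidth? Theory of Computing 6.

Romero, M., Wrochna, M., Živný, S., 2021. Treewidth-pliability and PTAS for Max-CSPs. In: SODA. arXiv:1911.03204.
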